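# The eigenvalue problem of multivariate penalized splines: closed-form modes, corner regularity, and convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized spline estimator of Holland (2017) on $[0,1]^d$ penalizes each partial derivative of order $m$ once, without the multinomial weights of the thin-plate penalty. For $m=2$ its eigenvalue problem is that of a completely free plate, and the variables do not separate. We show that the unit weights make this problem partly solvable. For $m=2$, a uniform design and any $d\ge2$, we find in closed form all eigenfunctions that are antisymmetric in the covariates and have the same parity in each. For the same order and design, we bound the uniform bias of the population smoother in terms of cosine coefficients, with a constant independent of $d$. We then allow any design density bounded above and away from zero, with splines of order at least $m+2$ on $k$ quasi-uniform knots per covariate. For $m=2$ and every $d$, the eigenvalues of the penalization matrix converge at rate $k^{-3+\eta}$ for all $\eta>0$. For $d=2$ and every $m\ge2$, they converge at rate $k^{-2-2/m}$, and infinitely many converge no faster.

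*AMS subject classifications:* 62G08, 35J40, 65N25

*Keywords:* Penalized splines, Penalization matrix, Free plate, Bethe ansatz, Corner singularities

## 1. Introduction

Penalized tensor-product splines are a common way to control flexibly for several covariates. Holland [10] studies them in the partially linear model, with covariates in $[0,1]^d$ and the penalty $\int\sum_{|\boldsymbol\ell|=m}(\partial^{\boldsymbol\ell}u)^2$. The analysis rests on the eigenvalues of the standardized penalization matrix.

Remark 2 of [10] relates these eigenvalues to a continuous problem, which is then set aside in favor of direct bounds on their order. The remark associates that problem with $(-\Delta)^m$ and regards it as easy for a uniform design and small $m$. When $m,d\ge2$, however, the sum over multi-indices lacks the weights that produce $(-\Delta)^m$, and cosines do not satisfy the natural boundary conditions. For $m=d=2$ one obtains an orthotropic version of Chladni's square plate with four free edges.

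We ask what this continuous problem is actually like. Can it be solved? Do its boundary effects worsen as more covariates meet at a corner? How well does it approximate the penalization matrix? We obtain three answers.

First, for $m=2$ and a uniform design, two entire symmetry classes can be solved exactly in every dimension (Theorem 1). The eigenfunctions are determinants of trigonometric and hyperbolic functions. On the square they make up a quarter of the spectrum.

Second, for $m=2$, boundary effects do not accumulate with the dimension. Under a uniform design, the bias and the Hessian of the population smoother are controlled by the cosine coefficients of the regression function, with absolute constants (Theorem 2). This also holds for the thin-plate penalty, whereas the bias bound fails exponentially in $d$ if the mixed derivatives are dropped. For unit weights and any density bounded above and away from zero, the eigenfunctions lie in the Sobolev space $H^p$ for all $p<7/2$, whatever the dimension (Theorem 3). This exponent is already sharp for $d=2$.

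Third, for such densities, quasi-uniform knots and splines of order at least $m+2$, we determine the exponent at which the eigenvalues converge, when $m=2$ or when $d=2\le m$ (Theorems 4 and 5). In contrast to the univariate case, raising the spline order does not improve it.

Section 2 sets up the problem. Sections 3, 4 and 5 present the three groups of results, and Appendix A contains the proofs.

### 1.1. Related literature

The order of the eigenvalues of multivariate roughness penalties is known from Utreras [19] and, on spline spaces, from [10]. Such orders suffice for mean-square rates; see [6,11]. Explicit multivariate calculations are available for smoothers with a Kronecker structure, such as the one in [21]. The present penalty has no such structure.

The free rectangular plate is a standard example of a problem treated by approximation [9,12]. Bolotin [5] combined trigonometric waves with exponential edge layers to approximate its high modes. Our determinants use the same ingredients but are exact. They are a form of Bethe ansatz, and we prove completeness by continuation in a parameter, as Dorlas [8] did for the Bose gas. Solvability in only some symmetry classes is familiar from pseudointegrable billiards [16]. We are not aware of an earlier version of Theorem 1, even for $d=2$.

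Planar corner singularities of the biharmonic operator are described in [4]. In arbitrary dimension, Mayboroda and Maz'ya [14] bounded the Hessian on convex domains under clamped boundary conditions. Under free conditions, Verchota [20] proved $L^p$ estimates on Lipschitz domains for $p$ near $2$. We know of no earlier pointwise Hessian bound for the free problem on cubes of all dimensions. Estimates in cosine-coefficient norms were obtained in [13] for second-order equations, and related spaces are used in [2] for biharmonic equations with clamped conditions.

Two of our tools have classical antecedents. The reduction of a planar plate problem to a diagonally dominant infinite system goes back to Koialovich; see [15]. Here we show that the dominance is uniform in $d$, and we find weights that give the sharp exponents. The orthogonal decomposition in Lemma 7 is a higher-order Helmholtz decomposition, as in [17]. What is special to unit weights is that it decouples into scalar Laplace problems.

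### 1.2. Notation

Let $\mathscr Z=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathscr Z)$, and $H^p$ and $\mathcal C^{m,\delta}$ for Sobolev and Hölder spaces on the closed cube. For a vector $\boldsymbol\nu$ of nonnegative integers, with Euclidean norm $\|\boldsymbol\nu\|$, let $c_{\boldsymbol\nu}(\mathbf z)=\prod_j\cos(\pi\nu_jz_j)$. Cosine expansions are written $g=\sum g_{\boldsymbol\nu}c_{\boldsymbol\nu}$, and $\mathscr W$ is the space with norm $\|g\|_{\mathscr W}=\sum|g_{\boldsymbol\nu}|\ge\|g\|_\infty$. The sets of positive even and positive odd integers are $\mathscr N_0$ and $\mathscr N_1$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants independent of the tuning parameters. An *absolute* constant depends on nothing, in particular not on $d$.

## 2. Penalty, eigenvalue problem, and other preliminaries

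The criterion in [10] is $\sum_{i=1}^n\{y_i-\mathbf x_i^\top\boldsymbol\theta-u(\mathbf z_i)\}^2+\lambda_na(u,u)$, where $u$ ranges over a spline space $\mathscr S_k$ and

$$
a(u,v)=\int_{\mathscr Z}\sum_{|\boldsymbol\ell|=m}\partial^{\boldsymbol\ell}u\,\partial^{\boldsymbol\ell}v\,\mathrm d\mathbf z .
$$

We keep the conditions of [10] on the design and the knots.

**Assumption 1.** The density $f$ of $\mathbf z_i$ is bounded above and away from zero on $\mathscr Z$.

**Assumption 2.** $\mathscr S_k$ consists of the tensor-product splines of fixed order $r\ge m+2$, with simple knots whose spacings are all $\asymp1/k$.

Put $\langle u,v\rangle_f=\int uvf$. The continuous eigenvalue problem is to find $u\in H^m$ such that

$$
a(u,v)=\mu\langle u,v\rangle_f\quad\text{for all }v\in H^m. \tag{1}
$$

Its eigenvalues are $\mu_1\le\mu_2\le\cdots$. Replacing $H^m$ by $\mathscr S_k$ gives the eigenvalues $\hat\mu_j\ge\mu_j$ of the standardized penalization matrix.

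The population smoother $S_\tau g$ minimizes $\langle g-u,g-u\rangle_f+\tau a(u,u)$ over $H^m$, and $S_{\tau,k}g$ minimizes it over $\mathscr S_k$. Here $\tau$ plays the role of $\lambda_n/n$. All our results concern these population objects.

For $m=2$ we also use the family

$$
a_\gamma(u,u)=\sum_j\|\partial_j^2u\|_2^2+\gamma\sum_{i<j}\|\partial_i\partial_ju\|_2^2 .
$$

Thus $a=a_1$, the thin-plate penalty is $a_2$, and the additive tensor-product penalty is $a_0$. The penalty is $a$ unless stated otherwise.

Given $J\subset\{1,\dots,d\}$ and parities $\epsilon_j\in\{0,1\}$ for $j\in J$, consider the closed span of the $c_{\boldsymbol\nu}$ with $\nu_j\in\mathscr N_{\epsilon_j}$ on $J$ and $\nu_j=0$ off $J$. We call it a *component*. Averaging over $z_j$ and the reflection $z_j\mapsto1-z_j$ are symmetric for $\langle\cdot,\cdot\rangle$, $a$ and $a_\gamma$. Hence, when $f\equiv1$, problem (1) and the smoother $S_\tau$ split over the components.

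## 3. Closed-form eigenfunctions

Fix $\epsilon\in\{0,1\}$. In the component with $J=\{1,\dots,d\}$ and all parities equal to $\epsilon$, let $\mathscr H_\epsilon$ be the subspace of functions that change sign whenever two covariates are exchanged. Define

$$
\varphi_s(z)=\frac{\cos\{\sqrt s\,(\frac12-z)\}}{\cos(\sqrt s/2)}\quad(\epsilon=0),\qquad
\varphi_s(z)=\frac{\sin\{\sqrt s\,(\frac12-z)\}}{\sin(\sqrt s/2)}\quad(\epsilon=1).
$$

For $s<0$ these are ratios of hyperbolic functions. Let $T_0(\kappa)=\tanh(\kappa/2)$ and $T_1(\kappa)=\coth(\kappa/2)$.

**Theorem 1.** *Let $m=2$, $f\equiv1$ and $d\ge2$. For any $\nu_1<\dots<\nu_d$ in $\mathscr N_\epsilon$, the system*

$$
\xi_j+2\arctan\Big\{T_\epsilon(\kappa)\frac{\xi_j^3}{\kappa^3}\Big\}=\pi\nu_j\quad(j=1,\dots,d),\qquad \kappa=(\xi_1^2+\dots+\xi_d^2)^{1/2}, \tag{2}
$$

*has exactly one positive solution. Put $s_0=-\kappa^2$ and $s_j=\xi_j^2$. Then*

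$$
u^{\boldsymbol\nu}(\mathbf z)=\det\begin{pmatrix}s_0&\cdots&s_d\\ \varphi_{s_0}(z_1)&\cdots&\varphi_{s_d}(z_1)\\ \vdots&&\vdots\\ \varphi_{s_0}(z_d)&\cdots&\varphi_{s_d}(z_d)\end{pmatrix},\qquad
\mu^{\boldsymbol\nu}=\frac12\sum_{l=0}^ds_l^2,
$$

*solve (1). The functions $u^{\boldsymbol\nu}$ are linearly independent and lie in $\mathscr H_\epsilon$. Every eigenfunction in $\mathscr H_\epsilon$ is a finite linear combination of them.*

For example, $d=2$ and $\boldsymbol\nu=(1,3)$ give $(\xi_1,\xi_2)\approx(3.053,8.054)$ and $\mu^{\boldsymbol\nu}\approx4898$.

The unit weights enter through a hidden symmetry. In terms of squared frequencies, the symbol of the penalty is

$$
h_2(s_1,\dots,s_d)=\sum_{1\le i\le j\le d}s_is_j=\frac12\sum_{l=0}^ds_l^2,\qquad s_0=-(s_1+\dots+s_d).
$$

It is therefore symmetric in $d+1$ variables. Reflection of a wave at a face exchanges one $s_j$ with the spare variable, so repeated reflections produce only finitely many waves.

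**Remark 1.** An antisymmetric function of common parity $\epsilon$ is the sum of an element of $\mathscr H_\epsilon$ and, if $\epsilon=0$, an antisymmetrized function of $d-1$ covariates. The second part is covered by Theorem 1 in dimension $d-1$, or by the classical free beam if $d=2$. Since $|\xi_j-\pi\nu_j|<\pi$, comparison with Weyl's law shows that the solved classes carry the fraction $2^{1-d}/d!$ of the spectrum. The remaining eigenfunctions cannot all be exponential sums, because infinitely many are singular (Theorem 5).

## 4. Boundary behavior in every dimension

### 4.1. Bounds independent of the dimension

**Theorem 2.** *Let $m=2$ and $f\equiv1$, and use the penalty $a_\gamma$ with $1\le\gamma\le2$. There is an absolute constant $C$ such that the following hold for all $d\ge1$, $0<\tau\le1$ and $g\in\mathscr W$.*

(a) *If $g$ has nonnegative cosine coefficients, then so does $S_\tau g$.*

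(b) $\displaystyle\|S_\tau g-g\|_\infty\le\|S_\tau g-g\|_{\mathscr W}\le C\sum_{\boldsymbol\nu}|g_{\boldsymbol\nu}|\min(1,\sqrt\tau\,\|\boldsymbol\nu\|^2)$.

(c) *$S_\tau g\in\mathcal C^2(\mathscr Z)$, and the spectral norm of its Hessian is everywhere at most*

$$
C\sum_{\boldsymbol\nu}\frac{|g_{\boldsymbol\nu}|\,\|\boldsymbol\nu\|^2}{1+\tau\|\boldsymbol\nu\|^4}.
$$

**Remark 2.** The mixed derivatives are essential. Take $\gamma=0$ and $g=\prod_j\cos(\pi z_j)$, so that $\|g\|_{\mathscr W}=1$. The operator is now a sum of $d$ commuting copies of the univariate operator $A$, and

$$
(S_\tau g)(\mathbf 0)=\int_0^\infty e^{-s}\phi(s\tau)^d\,\mathrm ds,\qquad \phi(s)=\{e^{-sA}\cos(\pi\,\cdot)\}(0).
$$

Part (a) with $d=1$, together with $e^{-sA}=\lim_NS_{s/N}^N$, gives $\phi\ge0$. As $s\to\infty$, $\phi(s)$ tends to the value at $0$ of the least-squares line for $\cos(\pi z)$, which is $12/\pi^2>1$. For each fixed $\tau$, the bias at the corner therefore grows exponentially in $d$.

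### 4.2. Sharp regularity

**Theorem 3.** *Let $m=2$ and $d\ge1$, and suppose Assumption 1 holds.*

(a) *For $2\le p<7/2$, $\|S_\tau g\|_{H^p}\lesssim\tau^{-p/4}\|g\|_2$ uniformly in $g\in L^2$ and $0<\tau\le1$. In particular, every eigenfunction of (1) lies in $H^p$.*

(b) *If also $f\in\mathscr W$, then every eigenfunction lies in $\mathcal C^{2,\delta}$ for all $0<\delta<1/2$. For such $f$ and the penalty $a_\gamma$, $1\le\gamma\le2$, every eigenfunction lies in $\mathcal C^2$.*

Theorem 5 below shows that the exponents $7/2$ and $1/2$ cannot be increased for any $d\ge2$. On these scales, a corner where $d$ faces meet is no worse than one where two meet.

## 5. Convergence rates in the number of knots

The ratio $\tau k^{2m}=\lambda_nk^{2m}/n$ separates the two asymptotic regimes of [6,10]. The next result quantifies the approach to the limit of infinitely many knots in terms of this ratio.

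**Theorem 4.** *Let $m=2$, $d\ge1$ and $0<\alpha<3/4$, and suppose Assumptions 1 and 2 hold. Then, uniformly in $k$, in $0<\tau\le1$, and in $j\le\dim\mathscr S_k$ with $\mu_j>0$,*

$$
\|S_\tau-S_{\tau,k}\|_{L^2\to L^2}\lesssim(\tau k^4)^{-\alpha},\qquad 0\le\frac{\hat\mu_j}{\mu_j}-1\lesssim\Big(\frac{\mu_j}{k^4}\Big)^{\alpha}.
$$

With one covariate and $f\equiv1$, the eigenfunctions are smooth and $\hat\mu_j-\mu_j=O(k^{-2(r-m)})$. With two or more, the rate saturates.

**Theorem 5.** *Let $m\ge2$, and suppose Assumptions 1 and 2 hold. The following hold as $k\to\infty$, with constants depending on $j$.*

(a) *If $d=2$, then $\hat\mu_j-\mu_j\lesssim k^{-2-2/m}$ for every $j$.*

(b) *If $d=2$, or if $d\ge3$ and $f\equiv1$, then there are infinitely many $j$ for which $\hat\mu_j-\mu_j\gtrsim k^{-2-2/m}$ and $\mu_j$ has an eigenfunction lying neither in $H^{m+1+1/m}$ nor in any $\mathcal C^{m,\delta}$ with $\delta>1/m$.*

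The exponent has a geometric source. For $d=2$, the equation $a(u,\cdot)=\langle F,\cdot\rangle$ reduces to $m$ separate Dirichlet problems for the Laplacian, on rhombi with angles $\pi l/(m+1)$, $l=1,\dots,m$. The widest angle determines the rate.

**Remark 3.** For $m=2$, part (b) shows that no $\alpha>3/4$ is possible in Theorem 4 when $d\ge2$. When $m\ge3$ and $d\ge3$ we prove only the lower bound.

## Appendix A

We use three standard results.

**(F1)** [3,18] Under Assumption 2, for $m\le p\le m+2$ and $u\in H^p$, some $v\in\mathscr S_k$ satisfies $\|u-v\|_2+k^{-m}\|u-v\|_{H^m}\lesssim k^{-p}\|u\|_{H^p}$. Also, $\|v\|_{H^m}\lesssim k^m\|v\|_2$ for all $v\in\mathscr S_k$.

**(F2)** [1] If $\mu_j<\mu_{j+1}$, then for large $k$ we have $\hat\mu_j-\mu_j\asymp\max_u\min_{v\in\mathscr S_k}\|u-v\|_{H^m}^2$. The maximum is over normalized eigenfunctions for $\mu_j$.

**(F3)** [7] Let $w\in H_0^1$ solve $-\Delta w=G\in H^1$ on a convex polygon with angles $\vartheta_i$. Let $\sigma\in(0,1)\setminus\{1/2\}$ satisfy $1+\sigma\ne\pi/\vartheta_i$ for all $i$. Then $w$ is an $H^{2+\sigma}$ function plus a linear combination of the functions $\varrho_i^{\pi/\vartheta_i}\sin(\pi\theta_i/\vartheta_i)$ with $\pi/\vartheta_i<1+\sigma$. Here $(\varrho_i,\theta_i)$ are polar coordinates at the $i$th vertex, and the coefficients are bounded linear functionals of $G$.

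### A.1. Preliminary lemmas

Lemmas 1–6 concern $m=2$ and a fixed component with $J=\{1,\dots,d\}$. Other nonconstant components are covered by replacing $d$ with $|J|$.

The frequencies $\boldsymbol\nu$ range over $\prod_j\mathscr N_{\epsilon_j}$, and we put $t_j=\pi^2\nu_j^2$. A *line* $L$ in direction $j$ is the set of frequencies obtained by fixing all coordinates but the $j$th. The line in direction $j$ through $\boldsymbol\nu$ is $L_j(\boldsymbol\nu)$. In sums over $L$ we write $t$ for the running variable $t_j$. Finally, $\beta_L=1/2$ if $\epsilon_j=0$, and $\beta_L=0$ otherwise.

**Lemma 1.** *For $u\in H^2$ in the component there are numbers $\psi_L$, linear in $u$, such that*

$$
2^da_\gamma(u,u)=\sum_L\Big\{\beta_L\psi_L^2+\sum_{\boldsymbol\nu\in L}(tu_{\boldsymbol\nu}-\psi_L)^2\Big\}+\gamma\sum_{\boldsymbol\nu}\sum_{i<j}t_it_ju_{\boldsymbol\nu}^2. \tag{3}
$$

*Proof.* For $L$ in direction $j$, let $v(z)=\sum_{\boldsymbol\nu\in L}u_{\boldsymbol\nu}\cos(\pi\nu_jz)$, which lies in $H^2(0,1)$, and put $\psi_L=-4v'(0)$. By parity and two integrations by parts, $-v''$ has cosine coefficients $tu_{\boldsymbol\nu}-\psi_L$ and constant term $-\beta_L\psi_L$.

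Expand $\partial_i\partial_ju$ in sines of $z_i,z_j$ and cosines of the other variables. No boundary terms arise, and the coefficients are $\pi^2\nu_i\nu_ju_{\boldsymbol\nu}$. Parseval's identity gives (3). ∎

The next two lemmas solve a truncated version of (3) on antisymmetric arrays. Let $2\le d\le M\le\infty$ and $\beta\ge0$, and let $\mathscr N^M$ consist of the first $M$ elements of $\mathscr N_\epsilon$. Define

$$
H(s)=\sum_{\nu\in\mathscr N^M}\frac1{\pi^2\nu^2-s}-\frac\beta s,\qquad I_\nu=\big(\pi^2\max(\nu-2,0)^2,\ \pi^2\nu^2\big).
$$

**Lemma 2.** *For $\nu_1<\dots<\nu_d$ in $\mathscr N^M$, the equations*

$$
s_l^2H(s_l)=y\quad(l=0,\dots,d),\qquad s_0+\dots+s_d=0, \tag{4}
$$

*have exactly one solution with $y>0$, $s_0<0$ and $s_j\in I_{\nu_j}$. It is real analytic in $\beta\ge0$, and as $M\to\infty$ it converges to the solution for $M=\infty$. For finite $M$, $s_j\to\pi^2\nu_j^2$ as $\beta\to\infty$.*

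*Proof.* We have $H'>0$ away from the poles. On the part of $I_{\nu_j}$ where $H>0$, the function $s^2H(s)$ rises from $0$ to $\infty$ with positive derivative. The same holds on $x>0$ for $x^2H(-x)=\sum x^2/(\pi^2\nu^2+x)+\beta x$. So the first equations define increasing functions $s_j(y)$ and $x(y)=-s_0(y)$.

The last equation reads $\sum_{j\ge1}s_j/x=1$. Each ratio $s_j/x=\{H(-x)/H(s_j)\}^{1/2}$ has negative derivative in $y$. Their sum tends to $0$ as $y\to\infty$. It tends to $\infty$ as $y\to0$, because $x\to0$ while $s_d>\pi^2$. This proves existence and uniqueness, and the implicit function theorem gives analyticity.

As $M\to\infty$, $H$ converges locally uniformly off the poles. Strict monotonicity then gives convergence of $s_j(y)$ and $x(y)$, and hence of the solution. Finally, $H(s_j)>0$ implies $\beta/s_j<M/(\pi^2\nu_j^2-s_j)$, which gives the last claim. ∎

**Lemma 3.** *Let $M<\infty$. On antisymmetric arrays $v$ indexed by $(\mathscr N^M)^d$, consider the quadratic form*

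$$
B_\beta(v)=\sum_{\boldsymbol\nu}h_2(t_1,\dots,t_d)v_{\boldsymbol\nu}^2-\frac1{M+\beta}\sum_L\Big(\sum_{\boldsymbol\nu\in L}tv_{\boldsymbol\nu}\Big)^2 .
$$

*Its eigenvalues, with multiplicity, are the $\binom Md$ numbers $\mu=\frac12\sum_ls_l^2$ given by Lemma 2.*

*Proof.* Fix a solution of (4), and let $\Pi(t)=\prod_{l=0}^d(t-s_l)=t^{d+1}-\mu t^{d-1}+\cdots$. Put $w_i(t)=t^i/\Pi(t)$. Write $[w_1,\dots,w_d]$ for the array $\det\{w_i(t_j)\}$, and call it $v$.

By Jacobi's bialternant formula, $h_2v=[w_1,\dots,w_{d-1},w_{d+2}]$. Modulo $w_1,\dots,w_{d-1}$, we have $w_{d+2}(t)=t+\mu w_d(t)$. Hence

$$
(h_2-\mu)v=[w_1,\dots,w_{d-1},t]. \tag{5}
$$

The operator of the form $\sum_L(\sum tv_{\boldsymbol\nu})^2$ sends $v$ to a sum of $d$ determinants. In the $i$th, $w_i$ is replaced by $\sigma_it$, where $\sigma_i$ is the sum of $tw_i(t)$ over $t=\pi^2\nu^2$, $\nu\in\mathscr N^M$. Partial fractions and (4) give, for $1\le i\le d$,

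$$
\sigma_i=M\,1_{\{i=d\}}+\sum_l\frac{s_l^{i+1}}{\Pi'(s_l)}\Big(\frac y{s_l^2}+\frac\beta{s_l}\Big)=(M+\beta)1_{\{i=d\}},
$$

because $\sum_ls_l^i/\Pi'(s_l)$ is $0$ for $0\le i<d$ and $1$ for $i=d$. Together with (5), this shows that $v$ is an eigenvector with eigenvalue $\mu$.

The entries of $v$ are $\prod_{i<j}(t_j-t_i)\prod_jt_j/\Pi(t_j)$. As $\beta\to\infty$, Lemma 2 shows that $\Pi(\pi^2\nu^2)\to0$ exactly when $\nu\in\{\nu_1,\dots,\nu_d\}$. After normalization, $v$ therefore tends to the antisymmetrized coordinate vector with that label. Thus the $\binom Md$ eigenvectors form a basis for large $\beta$, and the characteristic polynomial is then $\prod(X-\mu)$. Both sides of this identity are real analytic in $\beta$, so it holds for all $\beta\ge0$. ∎

We now drop antisymmetry. Let $1\le\gamma\le2$ and $\omega\ge1$, let $F\in L^2$ lie in the component, and let $u$ solve

$$
a_\gamma(u,v)+\omega\langle u,v\rangle=\langle F,v\rangle\quad\text{for all }v\in H^2. \tag{6}
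$$

Put $Q_{\boldsymbol\nu}=\sum t_j^2+\gamma\sum_{i<j}t_it_j+\omega$. On a line $L$ in direction $j$, write

$$
Q_{\boldsymbol\nu}=t^2+\gamma e_Lt+q_L,\qquad e_L=\sum_{i\ne j}t_i,\qquad \rho_L=(e_L+\sqrt\omega)^{1/2}\ge1 .
$$

With absolute constants, $q_L\asymp\rho_L^4$ and $Q_{\boldsymbol\nu}\asymp(t+\rho_L^2)^2$. Hence

$$
\sum_{\boldsymbol\nu\in L}t^\sigma/Q_{\boldsymbol\nu}\asymp\rho_L^{2\sigma-3}\qquad(0\le\sigma\le5/4). \tag{7}
$$

Define

$$
D_L=\beta_L+\sum_{\boldsymbol\nu\in L}\frac{\gamma e_Lt+q_L}{Q_{\boldsymbol\nu}},\qquad
b_L=\frac1{D_L}\sum_{\boldsymbol\nu\in L}\frac{tF_{\boldsymbol\nu}}{Q_{\boldsymbol\nu}},\qquad
(K\psi)_L=\frac1{D_L}\sum_{\boldsymbol\nu\in L}\sum_{i\ne j}\frac{t\,t_i}{Q_{\boldsymbol\nu}}\psi_{L_i(\boldsymbol\nu)} .
$$

Let $\ell^p(D)$ be the sequence space with weights $D_L$.

**Lemma 4.** *With absolute constants, $D_L\asymp\rho_L$ and $K1\le1-\eta$ for some $\eta>0$. The norm of $K$ on $\ell^p(D)$ is at most $1-\eta$ for $1\le p\le2$. Moreover,*

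$$
Q_{\boldsymbol\nu}u_{\boldsymbol\nu}=F_{\boldsymbol\nu}+\sum_jt_j\psi_{L_j(\boldsymbol\nu)},\qquad \psi=\sum_{i\ge0}K^ib. \tag{8}
$$

*Proof.* By (7), $D_L\asymp\rho_L$. Since $\gamma\ge1$,

$$
D_L\{1-(K1)_L\}\ge q_L\sum_{\boldsymbol\nu\in L}Q_{\boldsymbol\nu}^{-1}\gtrsim\rho_L .
$$

The matrix $D_LK_{LL'}$ is symmetric and nonnegative. So the inequality $|K\psi|^p\le(K1)^{p-1}K|\psi|^p$, summed against $D$, gives the norm bound.

Testing (6) with $c_{\boldsymbol\nu}$, for which all $\psi_L$ vanish, and polarizing (3) gives the first identity in (8).

Next, let $w(z)=(z^2-z+\frac16)/4$ if $\epsilon_j=0$, and $w(z)=(1-2z)/8$ if $\epsilon_j=1$. Its cosine coefficients are $1/t$, and $-4w'(0)=1$. Test (6) with $w(z_j)\prod_{i\ne j}\cos(\pi\nu_iz_i)$ and use the first identity to simplify each term. The result is the absolutely convergent relation

$$
\beta_L\psi_L+\sum_{\boldsymbol\nu\in L}(\psi_L-tu_{\boldsymbol\nu})=0 .
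$$

Substituting for $u_{\boldsymbol\nu}$ turns this into $\psi=b+K\psi$.

It remains to check that $\psi\in\ell^2(D)$. Each line has at least $\rho_L/2$ points with $t\le4\pi^2\rho_L^2$. Summing $\psi_L^2\le2(tu_{\boldsymbol\nu}-\psi_L)^2+2t^2u_{\boldsymbol\nu}^2$ over them gives

$$
\rho_L\psi_L^2\lesssim\sum_{\boldsymbol\nu\in L}\{(tu_{\boldsymbol\nu}-\psi_L)^2+t(e_L+\sqrt\omega)u_{\boldsymbol\nu}^2\}.
$$

The right side is summable over $L$ because $u\in H^2$. ∎

By (8), $u$ is a cosine multiplier applied to $F$, plus a sum of boundary layers:

$$
u=\sum_{\boldsymbol\nu}\frac{F_{\boldsymbol\nu}}{Q_{\boldsymbol\nu}}c_{\boldsymbol\nu}+\sum_L\psi_LU_L,\qquad U_L=\sum_{\boldsymbol\nu\in L}\frac t{Q_{\boldsymbol\nu}}c_{\boldsymbol\nu}. \tag{9}
$$

**Lemma 5.** *For $0\le i\le3$, all $i$th derivatives of $U_L$ along unit vectors are continuous on $\mathscr Z$ and bounded by $C\rho_L^{i-1}$, with $C$ absolute. For $2\le p\le4$,*

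$$
\Big\|\sum_L\psi_LU_L\Big\|_{H^p}^2\lesssim\sum_L\rho_L^{2p-3}\psi_L^2 .
$$

*Proof.* Write $U_L=\chi(z_j)\prod_{i\ne j}\cos(\pi\nu_iz_i)$ and $\rho=\rho_L$. Subtract the polynomial $w$ of the last proof, for which $w''=\beta_L$, and differentiate termwise. This gives

$$
\chi''=\beta_L+\sum_{\boldsymbol\nu\in L}\frac{\gamma e_Lt+q_L}{Q_{\boldsymbol\nu}}\cos(\pi\nu_jz),\qquad\text{and hence}\qquad\chi''''=\gamma e_L\chi''-q_L\chi .
$$

The coefficients of $\chi''$ lie in $[0,1]$ and sum to $D_L$. By (7) and Parseval's identity, for $i=0,2,4$,

$$
\|\chi^{(i)}\|_\infty\lesssim\rho^{i-1},\qquad\|\chi^{(i)}\|_2^2\lesssim\rho^{2i-3}.
$$

The inequality $\|v'\|\lesssim\rho\|v\|+\rho^{-1}\|v''\|$, valid in both norms, supplies $i=1,3$.

The cosine product is an average of plane waves of frequency $\sqrt{e_L}\le\rho$, so Leibniz's rule gives the first claim. For lines with a common direction, any given partial derivatives of the cosine products are mutually orthogonal. This gives the second claim for $p=2$ and $p=4$, and interpolation gives the rest. ∎

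The sharp exponents come from the following lemma.

**Lemma 6.** *Let $\gamma=1$ and $0\le\theta<1$. Uniformly in $\omega\ge1$,*

$$
\sum_L\rho_L^{1+\theta/2}|\psi_L|\lesssim\sum_L\rho_L^{1+\theta/2}|b_L|,\qquad
\sum_L\rho_L^{1+3\theta}\psi_L^2\lesssim\sum_L\rho_L^{1+3\theta}b_L^2 .
$$

*Proof.* Lemma 4 covers $\theta=0$, and $K=0$ if $d=1$, so assume $\theta>0$ and $d\ge2$. With $i$ ranging over the fixed coordinates of $L$, put

$$
V_L=\sum_i(t_i/\sqrt\omega)^{1/4},\qquad V_L^*=(\max_it_i/\sqrt\omega)^{-5/4}.
$$

We first show that, uniformly as $e_L/\sqrt\omega\to\infty$,

$$
(KV)_L\le\{1+o(1)\}V_L,\qquad(KV^*)_L\le\{1+o(1)\}V^*_L. \tag{10}
$$

The fixed coordinates of $L_i(\boldsymbol\nu)$ are those of $L$, with $t_i$ replaced by $t$. Therefore

$$
\omega^{1/8}D_L(V-KV)_L\ge\sum_{\boldsymbol\nu\in L}\frac{q_L\sum_it_i^{1/4}+t\sum_it_i^{5/4}-e_Lt^{5/4}}{Q_{\boldsymbol\nu}},
$$

$$
\omega^{-5/8}D_L(V^*-KV^*)_L\ge\sum_{\boldsymbol\nu\in L}\frac{(e_Lt+q_L)(\max_it_i)^{-5/4}-e_Lt^{-1/4}}{Q_{\boldsymbol\nu}} .
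$$

Let $x_i=t_i/e_L$, $P_\sigma=\sum_ix_i^\sigma$ and $q=(1+P_2)/2\in[\frac12,1]$, so that $q_L=e_L^2q+\omega$. For $\sigma\in\{-\frac14,0,1,\frac54\}$, Riemann sums give

$$
\sum_{\boldsymbol\nu\in L}\frac{t^\sigma}{Q_{\boldsymbol\nu}}=\frac{e_L^{\sigma-3/2}}{2\pi}\{J_\sigma(q)+o(1)\},\qquad J_\sigma(q)=\int_0^\infty\frac{\xi^{2\sigma}\,\mathrm d\xi}{\xi^4+\xi^2+q}.
$$

Since $\omega^{1/8}D_LV_L\asymp e_L^{3/4}$ and $\omega^{-5/8}D_LV_L^*\asymp e_L^{-3/4}$, (10) will follow from

$$
qJ_0P_{1/4}+J_1P_{5/4}\ge J_{5/4},\qquad(J_1+qJ_0)(\max_ix_i)^{-5/4}\ge J_{-1/4}. \tag{11}
$$

We use the classical integral

$$
\int_0^\infty\frac{x^\sigma\,\mathrm dx}{x^2+x+1}=\frac{2\pi}{\sqrt3}\,\frac{\sin(\pi\sigma/3)}{\sin(\pi\sigma)},\qquad 0<|\sigma|<1 .
$$

It gives $J_{5/4}(1)=J_{-1/4}(1)=2J_1(1)$. Also $J_1(1)\le J_1(q)$, and rescaling $\xi$ by $q^{1/4}$ gives $J_\sigma(q)\le q^{\sigma/2-3/4}J_\sigma(1)$. The substitution $\xi\mapsto\sqrt q/\xi$ relates $J_0$ to $J_1$. Altogether,

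$$
J_{5/4}\le2q^{-1/8}J_1,\qquad J_{-1/4}\le2q^{-7/8}J_1,\qquad qJ_0=\sqrt q\,J_1 .
$$

By the arithmetic–geometric mean, Cauchy–Schwarz and Jensen inequalities, and since $P_2=2q-1\le q^2$,

$$
\sqrt q\,P_{1/4}+P_{5/4}\ge2q^{1/4}P_{3/4}\ge2q^{1/4}P_2^{-1/4}\ge2q^{-1/4}\ge2q^{-1/8}.
$$

Since $\max_ix_i\le\sqrt{P_2}\le q$, we also have $(1+\sqrt q)(\max_ix_i)^{-5/4}\ge2q^{-1}\ge2q^{-7/8}$. This proves (11), and hence (10).

Hölder's inequality gives $K(V^\theta)\le(KV)^\theta(1-\eta)^{1-\theta}$, and likewise for $V^*$. So there are $E$ and $\eta'>0$ such that $K$ reduces both $V^\theta$ and $(V^*)^\theta$ by the factor $1-\eta'$ on lines with $e_L\ge E\sqrt\omega$. On the other lines, $K(V^\theta)$ is uniformly bounded by (7), and $V^*\ge E^{-5/4}$. For a sufficiently large constant $\Lambda$, the weights

$$
W=\Lambda+V^\theta,\qquad W^*=\min\{1,\Lambda(V^*)^\theta\}
$$

therefore satisfy $KW\le(1-\eta'')W$ and $KW^*\le(1-\eta'')W^*$ on all lines, with $\eta''>0$ independent of $\omega$.

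By symmetry, $K$ is a strict contraction on $\ell^1(DW)$. Since $(K\psi)^2\le W^*K(\psi^2/W^*)$, it is also one on $\ell^2(DW/W^*)$. Finally, $W_L\asymp(\rho_L\omega^{-1/4})^{\theta/2}$ and $W^*_L\asymp(\rho_L\omega^{-1/4})^{-5\theta/2}$, so (8) gives both bounds. ∎

For the last lemma, let $\mathscr D$ be the set of $u\in H^m$ such that $a(u,\cdot)=\langle F,\cdot\rangle$ for some $F\in L^2$, with norm $\|u\|_2+\|F\|_2$.

**Lemma 7.** *Let $d=2$ and $m\ge2$. There is $p\in(m+1+1/m,\,m+2)$ such that every $u\in\mathscr D$ satisfies*

$$
u-\sum_{i=1}^4\Gamma_i(u)Z_i\in H^p .
$$

*Here $Z_i\ne0$ is homogeneous of degree $m+1/m$ about the $i$th corner and smooth elsewhere on $\mathscr Z$. Each $\Gamma_i$ is a nonzero bounded linear functional on $\mathscr D$.*

*Proof.* Write $\nabla^mu=(\partial_1^{m-i}\partial_2^iu)_{i=0}^m$. For $\boldsymbol\phi\in(H_0^1)^m$, with $\phi_0=\phi_{m+1}=0$, put $(R\boldsymbol\phi)_i=\partial_2\phi_{i+1}-\partial_1\phi_i$ for $0\le i\le m$. On $H_0^1$ we have $\langle\partial_1\phi_i,\partial_2\phi_{i+1}\rangle=\langle\partial_2\phi_i,\partial_1\phi_{i+1}\rangle$. Hence

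$$
\|R\boldsymbol\phi\|_2^2=\|\nabla\boldsymbol\phi\|_2^2-\int\partial_1\boldsymbol\phi^\top\mathbf A\,\partial_2\boldsymbol\phi,
$$

where $\mathbf A$ is the adjacency matrix of a path with $m$ vertices. Its eigenvalues are $2\cos\vartheta_l$, with $\vartheta_l=\pi l/(m+1)$. In orthonormal eigen-coordinates $w_l$,

$$
\|R\boldsymbol\phi\|_2^2=\sum_{l=1}^m\int\big(|\nabla w_l|^2-2\cos\vartheta_l\,\partial_1w_l\,\partial_2w_l\big). \tag{12}
$$

A linear change of variables turns the $l$th term into a multiple of the Dirichlet integral on a rhombus with angles $\vartheta_l$ and $\pi-\vartheta_l$. In particular, $R$ has closed range. A field $\mathbf v$ is orthogonal to that range exactly when $\partial_1v_i=\partial_2v_{i-1}$ for $1\le i\le m$. By Poincaré's lemma, applied $m$ times, this means $\mathbf v\in\nabla^mH^m$. Thus

$$
(L^2)^{m+1}=\nabla^mH^m\oplus R(H_0^1)^m .
$$

We next write $F$ in divergence form. Let $N^{-1}$ be the inverse of the Neumann Laplacian, set to zero on constants. Then $\langle G,v\rangle=\int G\int v+\langle\nabla N^{-1}G,\nabla v\rangle$. Cosine series show that $\nabla N^{-1}$ maps $L^2$ to $H^1$ and $H^1$ to $H^2$. Applying the identity $m$ times gives

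$$
\langle F,v\rangle=\langle\mathbf G,\nabla^mv\rangle+\sum_{|\boldsymbol\ell|<m}C_{\boldsymbol\ell}\int\partial^{\boldsymbol\ell}v,
$$

with $\mathbf G$ linear in $F$ and $\|\mathbf G\|_{H^2}\lesssim\|F\|_2$. Since $F$ annihilates polynomials of degree below $m$, all $C_{\boldsymbol\ell}$ vanish. Hence $\nabla^mu=\mathbf G-R\boldsymbol\phi$, where $R^*R\boldsymbol\phi=R^*\mathbf G\in(H^1)^m$.

By (12), this system consists of $m$ Poisson problems on rhombi. Apply (F3) with $1/m<\sigma<\min\{1,2/(m-1)\}$. At each corner exactly one $l$ contributes a singular term, namely the one with angle $\pi m/(m+1)$ there. Let $\boldsymbol\phi^{(i)}$ be the resulting vector field at the $i$th corner, which is homogeneous of degree $1+1/m$.

The field $R\boldsymbol\phi^{(i)}$ is nonzero, since eigenvectors of $\mathbf A$ have nonzero first entry, and it is annihilated by $R^*$. Integration along rays gives $R\boldsymbol\phi^{(i)}=\nabla^mZ_i$ with $Z_i$ as stated. This proves the expansion with $p=m+1+\sigma$. Its coefficients are unique because $Z_i\notin H^{m+1+1/m}$ near its corner.

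To see that $\Gamma_i\ne0$, let $\zeta$ be a smooth cutoff equal to one near that corner and supported within distance $1/2$ of it. Then $\nabla^m(\zeta Z_i)-R(\zeta\boldsymbol\phi^{(i)})$ is smooth and vanishes near all corners. By integration by parts, $a(\zeta Z_i,v)$ is an interior integral against $v$ plus edge integrals against its normal derivatives of orders below $m$. All the densities are smooth and vanish near the corners.

The natural boundary operators have orders $m,\dots,2m-1$, and each contains the pure normal derivative of its order with coefficient $\pm1$. Prescribing these normal derivatives successively, we obtain a smooth $u_1$ that vanishes near the corners and has the same edge densities. Then $\zeta Z_i-u_1\in\mathscr D$ and $\Gamma_i(\zeta Z_i-u_1)=1$. ∎

### A.2. Proof of theorems

**Proof of Theorem 1.** Take $M=\infty$ and $\beta=(1-\epsilon)/2$ in Lemma 2. The partial fraction expansions of the cotangent and tangent give $H(s)=-1/\{4\varphi_s'(0)\}$. For $\xi^2\in I_\nu$, we have $H(\xi^2)>0$ exactly when $\pi(\nu-1)<\xi<\pi\nu$. In that range,

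$$
\varphi_{\xi^2}'(0)=-\xi\tan\{(\pi\nu-\xi)/2\},\qquad\text{while}\qquad\varphi_{-\kappa^2}'(0)=-\kappa T_\epsilon(\kappa).
$$

Hence (2) is equivalent to (4), and it has a unique positive solution. At this solution,

$$
\varphi_{s_l}''(0)=-s_l,\qquad\varphi_{s_l}'(0)=-s_l^2/(4y)\qquad(l=0,\dots,d). \tag{13}
$$

Integration by parts shows that a smooth $u$ solves (1) if it satisfies three conditions:

- $\frac12(\Delta^2+\sum_j\partial_j^4)u=\mu u$ in $\mathscr Z$;
- $\partial_j^2u=\partial_j\Delta u=0$ where $z_j\in\{0,1\}$;
- $\partial_i\partial_ju=0$ where $z_i,z_j\in\{0,1\}$ and $i\ne j$.

In the expansion of the determinant $u^{\boldsymbol\nu}$, consider a term that takes $s_l$ from the first row. The Laplacian multiplies it by $-\sum_{i\ne l}s_i=s_l$, and $\sum_j\partial_j^4$ multiplies it by $\sum_{i\ne l}s_i^2$. So the differential equation holds, and $\Delta u^{\boldsymbol\nu}$ is the same determinant with first row $(s_l^2)$. By (13), each boundary expression at $0$ is a determinant with two proportional rows. The conditions at $1$ follow by parity.

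The determinant is antisymmetric and has parity $\epsilon$. It has mean zero in each variable: this is automatic if $\epsilon=1$, and if $\epsilon=0$ then $\int_0^1\varphi_{s_l}=2\varphi_{s_l}'(0)/s_l$ is proportional to $s_l$. Thus $u^{\boldsymbol\nu}\in\mathscr H_\epsilon$. The exponential $\exp(\mathrm i\sum_j\xi_jz_j)$ occurs in $u^{\boldsymbol\nu}$ with nonzero coefficient. It occurs in no other $u^{\boldsymbol\nu'}$, because the $\xi_j$ determine $\boldsymbol\nu$. This proves linear independence.

For completeness, let $\mathscr V$ be the span of the eigenfunctions in $\mathscr H_\epsilon$ with eigenvalue at most $E$. For $u\in\mathscr V$, let $v$ be its coefficient array restricted to $(\mathscr N^M)^d$. Drop all other terms from (3) and minimize over the $\psi_L$. This gives $B_\beta(v)\le2^da(u,u)$.

As $M\to\infty$, $\sum v_{\boldsymbol\nu}^2\to2^d\|u\|_2^2$ uniformly on the unit sphere of $\mathscr V$. By the min–max principle, for any $E'>E$ and all large $M$, the form $B_\beta$ has at least $\dim\mathscr V$ eigenvalues below $E'$. These eigenvalues are given by Lemma 3. Each is at least $s_d^2$, with $s_d\in I_{\nu_d}$, so only a fixed finite set of labels can occur. Letting $M\to\infty$ by Lemma 2, and then $E'\downarrow E$, gives

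$$
\dim\mathscr V\le\#\{\boldsymbol\nu:\mu^{\boldsymbol\nu}\le E\}.
$$

The corresponding $u^{\boldsymbol\nu}$ therefore span $\mathscr V$. ∎

**Proof of Theorem 2.** The function $u=S_\tau g$ solves (6) with $\omega=1/\tau$ and $F=\omega g$. Constants are reproduced exactly. Part (a) follows from (8), since $K$ has nonnegative entries.

Now take $g=c_{\boldsymbol\nu}$ with $\boldsymbol\nu\ne\mathbf 0$. Put $T=\pi^2\|\boldsymbol\nu\|^2$ and $Q=Q_{\boldsymbol\nu}\asymp T^2+\omega$. All constants in this proof are absolute. By Lemma 4,

$$
\sum_L\rho_L\psi_L\lesssim\sum_LD_Lb_L=\omega T/Q .
$$

By (7), $\|U_L\|_{\mathscr W}\lesssim\rho_L^{-1}\le\rho_L/\sqrt\omega$. Hence (9) gives

$$
\|u-g\|_{\mathscr W}\lesssim(1-\omega/Q)+\sqrt\omega\,T/Q\lesssim\min(1,T/\sqrt\omega).
$$

By Lemma 5, the series (9) converges in $\mathcal C^2$. The derivatives of $u$ of order at most two along unit vectors are $\lesssim\omega T/Q$, which is bounded in $\boldsymbol\nu$. Summing over the cosine expansion of a general $g\in\mathscr W$ proves (b) and (c). ∎

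**Proof of Theorem 3.** (a) First consider (6) with $\gamma=1$ on one component. Since $t^2\le Q_{\boldsymbol\nu}$, the Cauchy–Schwarz inequality and (7) give $b_L^2\lesssim\rho_L^{-5}\sum_{\boldsymbol\nu\in L}F_{\boldsymbol\nu}^2$. Apply Lemma 6 with $1+3\theta=2p-3$, and then Lemma 5. Because $\rho_L\ge\omega^{1/4}$,

$$
\Big\|\sum_L\psi_LU_L\Big\|_{H^p}^2\lesssim\sum_L\rho_L^{2p-8}\sum_{\boldsymbol\nu\in L}F_{\boldsymbol\nu}^2\lesssim\omega^{p/2-2}\|F\|_2^2 .
$$

The first sum in (9) obeys the same bound, since $\|\boldsymbol\nu\|^p/Q_{\boldsymbol\nu}\lesssim\omega^{p/4-1}$. So does the constant component. Thus $\|u\|_{H^p}\lesssim\omega^{p/4-1}\|F\|_2$ for every $F\in L^2$.

For general $f$, the function $u=S_\tau g$ solves (6) with $\omega=1/\tau$ and $F=\omega(fg-fu+u)$. Since $S_\tau$ is a contraction for $\langle\cdot,\cdot\rangle_f$, we have $\|F\|_2\lesssim\omega\|g\|_2$, which proves the bound. An eigenfunction is a multiple of its own image under $S_1$.

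(b) An eigenfunction $u$ solves (6) with $\omega=1$ and $F=(\mu f+1)u$. Suppose its cosine coefficients lie in $\ell^p$ for some $p\in(1,2]$. Then so do those of $F$, by Young's convolution inequality and $f\in\mathscr W$. On each component $|b_L|\lesssim\rho_L^{-2}\max_{\boldsymbol\nu\in L}|F_{\boldsymbol\nu}|$. Hence $b\in\ell^p(D)$, and Lemma 4 gives $\psi\in\ell^p(D)$. By (8),

$$
Q_{\boldsymbol\nu}^{1/6}|u_{\boldsymbol\nu}|\le|F_{\boldsymbol\nu}|+\sum_jt_j^{-2/3}|\psi_{L_j(\boldsymbol\nu)}|,
$$

and the right side lies in $\ell^p$. Since $Q^{-1/6}\in\ell^{2d}$, Hölder's inequality raises $1/p$ to $\min\{1,1/p+1/(2d)\}$. Starting from $p=2$, finitely many steps give $u\in\mathscr W$, and so $F\in\mathscr W$.

It follows that $\sum_L\rho_L^{3/2}|b_L|<\infty$, and that the first sum in (9) lies in $\mathcal C^4$. For $1\le\gamma\le2$, Lemmas 4 and 5 show that the second sum converges in $\mathcal C^2$. For $\gamma=1$, Lemma 6 with $\theta=2\delta$ gives $\sum_L\rho_L^{1+\delta}|\psi_L|<\infty$, while Lemma 5 gives $\|U_L\|_{\mathcal C^{2,\delta}}\lesssim\rho_L^{1+\delta}$. The sum then converges in $\mathcal C^{2,\delta}$. ∎

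**Proof of Theorem 4.** The function $S_{\tau,k}g$ is the projection of $u=S_\tau g$ onto $\mathscr S_k$ in the inner product $\langle\cdot,\cdot\rangle_f+\tau a$. Put $p=2+2\alpha$. By (F1) and Theorem 3(a),

$$
\langle g,(S_\tau-S_{\tau,k})g\rangle_f=\min_{v\in\mathscr S_k}\{\langle u-v,u-v\rangle_f+\tau a(u-v,u-v)\}\lesssim(1+\tau k^4)(\tau k^4)^{-p/2}\|g\|_2^2 .
$$

The operator $S_\tau-S_{\tau,k}$ is self-adjoint for $\langle\cdot,\cdot\rangle_f$ and lies between $0$ and the identity. The first bound follows when $\tau k^4\ge1$, and it is trivial otherwise.

By Weyl's inequality,

$$
(1+\tau\mu_j)^{-1}-(1+\tau\hat\mu_j)^{-1}\lesssim(\tau k^4)^{-\alpha}.
$$

Take $\tau=\mu_*/\mu_j$, where $\mu_*$ is the least positive eigenvalue. This gives the second bound when $\mu_j/k^4$ is below a small constant. Otherwise the bound follows from $\hat\mu_j\lesssim k^4$, a consequence of (F1). ∎

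**Proof of Theorem 5.** Let $d=2$ and $\sigma_0=1+1/m$. Every eigenfunction lies in $\mathscr D$, so Lemma 7 applies to it.

(a) By (F1), the $H^p$ part can be approximated in $H^m$ with error $o(k^{-\sigma_0})$. Split each $Z_i$ with a smooth cutoff at distance $\asymp1/k$ from its corner. By homogeneity, the inner piece has $H^m$ norm $O(k^{-\sigma_0})$, and the outer piece has $H^{m+2}$ norm $O(k^{2-\sigma_0})$. So (F1) gives an approximation error $O(k^{-\sigma_0})$. Now apply (F2) to the last index of each eigenvalue; the errors at its other indices are no larger.

(b) We first show that $\Gamma_1$ is nonzero on infinitely many eigenspaces. The space $\mathscr D$ is the domain of the self-adjoint operator associated with (1), so eigenfunction expansions converge in $\mathscr D$. If $\Gamma_1$ vanished on all but finitely many eigenspaces, it would be continuous for the $L^2$ norm. It vanishes on smooth functions supported in the open square, and these are dense in $L^2$. It would thus be zero, contrary to Lemma 7.

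Let $u$ be an eigenfunction with $\Gamma_1(u)\ne0$. The regularity assertions follow from the homogeneity of $Z_1$ and the embedding $H^p\subset\mathcal C^{m,p-m-1}$.

The knot cell at the first corner contains a square of side $\asymp1/k$ with a vertex at that corner. On this square, $\nabla^mv$ is a polynomial field of coordinate degree below $r$ for every $v\in\mathscr S_k$. The field $\nabla^mZ_1$ is homogeneous of noninteger degree $1/m$, so by scaling its $L^2$ distance from such fields is $\asymp k^{-\sigma_0}$. The corresponding distance for the $H^p$ part is $O(k^{m-p})=o(k^{-\sigma_0})$. Hence

$$
\min_{v\in\mathscr S_k}\|u-v\|_{H^m}\gtrsim k^{-\sigma_0},
$$

and (F2) gives the lower bound.

If $d\ge3$ and $f\equiv1$, then $u(z_1,z_2)$ remains an eigenfunction on $[0,1]^d$. Averaging over $z_3,\dots,z_d$ maps $\mathscr S_k$ to bivariate splines and does not increase the $H^m$ norm. The same conclusions follow. ∎

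## References

[1] I. Babuška, J.E. Osborn, Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems, Math. Comp. 52 (1989) 275–297.

[2] M. Bai, K. Gai, S. Lu, A mixed residual method for biharmonic equations in spectral Barron spaces, 2026. arXiv:2607.23080.

[3] Y. Bazilevs, L. Beirão da Veiga, J.A. Cottrell, T.J.R. Hughes, G. Sangalli, Isogeometric analysis: approximation, stability and error estimates for h-refined meshes, Math. Models Methods Appl. Sci. 16 (2006) 1031–1090.

[4] H. Blum, R. Rannacher, On the boundary value problem of the biharmonic operator on domains with angular corners, Math. Methods Appl. Sci. 2 (1980) 556–581.

[5] V.V. Bolotin, An asymptotic method for the study of the problem of eigenvalues for rectangular regions, in: Problems of Continuum Mechanics, SIAM, 1961, pp. 56–68.

[6] G. Claeskens, T. Krivobokova, J.D. Opsomer, Asymptotic properties of penalized spline estimators, Biometrika 96 (2009) 529–544.

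[7] M. Dauge, Elliptic Boundary Value Problems on Corner Domains, Lecture Notes in Math. 1341, Springer, 1988.

[8] T.C. Dorlas, Orthogonality and completeness of the Bethe Ansatz eigenstates of the nonlinear Schroedinger model, Comm. Math. Phys. 154 (1993) 347–376.

[9] M.J. Gander, F. Kwok, Chladni figures and the Tacoma bridge: motivating PDE eigenvalue problems via vibrating plates, SIAM Rev. 54 (2012) 573–596.

[10] A.D. Holland, Penalized spline estimation in the partially linear model, J. Multivariate Anal. 153 (2017) 211–235.

[11] J.Z. Huang, Y. Su, Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence, Ann. Statist. 49 (2021) 3383–3407.

[12] A.W. Leissa, The free vibration of rectangular plates, J. Sound Vib. 31 (1973) 257–293.

[13] Y. Lu, J. Lu, M. Wang, A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations, in: Conference on Learning Theory, PMLR 134, 2021.

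[14] S. Mayboroda, V. Maz'ya, Boundedness of the Hessian of a biharmonic function in a convex domain, Comm. Partial Differential Equations 33 (2008) 1439–1454.

[15] V.V. Meleshko, Selected topics in the history of the two-dimensional biharmonic problem, Appl. Mech. Rev. 56 (2003) 33–85.

[16] P.J. Richens, M.V. Berry, Pseudointegrable systems in classical and quantum mechanics, Physica D 2 (1981) 495–512.

[17] M. Schedensack, A new discretization for mth-Laplace equations with arbitrary polynomial degrees, SIAM J. Numer. Anal. 54 (2016) 2138–2162.

[18] L.L. Schumaker, Spline Functions: Basic Theory, Wiley, 1981.

[19] F.I. Utreras, Convergence rates for multivariate smoothing spline functions, J. Approx. Theory 52 (1988) 1–27.

[20] G.C. Verchota, The biharmonic Neumann problem in Lipschitz domains, Acta Math. 194 (2005) 217–279.

[21] L. Xiao, Y. Li, D. Ruppert, Fast bivariate P-splines: the sandwich smoother, J. R. Stat. Soc. Ser. B 75 (2013) 577–599.
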